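# The optimal rate in the non-asymptotic theory of Kernel Ridge Regression: lower bounds, deterministic equivalents, and the interpolation peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** Misiakiewicz and Saeed proved that the test error of kernel ridge regression (KRR) is approximated by a closed-form function of the kernel eigenvalues and target coefficients, with relative error $\widetilde O(\varphi_1\nu^6/\sqrt n+\nu\delta)$. Here $\varphi_1$ is the loss in a relaxed Hanson–Wright inequality, $\nu$ behaves as an inverse regularization, and $\delta$ measures the concentration of the high-degree part of the kernel.

We determine how far this bound can be improved. Under their assumptions, and up to logarithmic factors, no function of the eigenvalues and target coefficients has worst-case relative error below
$$\frac{\nu^{1/4}}{\sqrt n}+\frac{\varphi_1}{\sqrt n}+\delta ,$$
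and their formula attains this rate. In particular $\varphi_1$ and $\nu$ decouple, so the formula stays accurate deep inside the interpolation peak for features whose quadratic forms concentrate poorly. For least squares with the $p$ spherical harmonics of bounded degree, it holds as soon as $n-p$ exceeds a power of $\log n$, with optimal relative error $\widetilde O((n-p)^{-1/2})$.

## 1 Introduction

### 1.1 Background

We observe i.i.d. pairs $(u_i,y_i)_{i\le n}$ with $y_i=f_*(u_i)+\varepsilon_i$. The noise is centered, independent of $u_i$, and has variance $\sigma^2$. Write the kernel and the target in an orthonormal system:
$$K(u,u')=\sum_j\xi_j\psi_j(u)\psi_j(u'),\qquad f_*=\sum_j\beta_j\psi_j .$$
The eigenvalues $\xi_j\ge0$ are summable. Zero eigenvalues account for a part of the target orthogonal to the kernel, as in [MS24, Remark 2.1].

Let $\Sigma=\mathrm{diag}(\xi_j)$, $z=(\psi_j(u))_j$ and $x=\Sigma^{1/2}z$, and let $X$ have rows $x_i$. The coefficients and the test error of KRR with ridge $\lambda$ are
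$$\hat\beta=\Sigma^{1/2}X^{\mathsf T}(XX^{\mathsf T}+\lambda)^{-1}y,\qquad \mathcal R=|\beta-\hat\beta|^2+\sigma^2 .$$

### 1.2 The deterministic equivalent and its error rate

Let $\lambda_*$ solve $n-\lambda/\lambda_*=\mathrm{Tr}\,\Sigma(\Sigma+\lambda_*)^{-1}$, and define
$$N=n-\mathrm{Tr}\,\Sigma^2(\Sigma+\lambda_*)^{-2}=\frac{\lambda}{\lambda_*}+\sum_j\frac{\xi_j\lambda_*}{(\xi_j+\lambda_*)^2},\qquad 
\mathsf R_n=\frac nN\Big(\sigma^2+\sum_j\frac{\lambda_*^2\beta_j^2}{(\xi_j+\lambda_*)^2}\Big).\tag{1}$$
An interpolation peak is a regime where $N\ll n$. For least squares with $p<n$ features, $N=n-p$.

The master theorem of Misiakiewicz and Saeed [MS24, Theorem 1] gives, with high probability,
$$|\mathcal R/\mathsf R_n-1|=\widetilde O\Big(\frac{\varphi_1\nu^6}{\sqrt n}+\nu\delta\Big),\tag{2}$$
provided that $\varphi_1\nu^8\ll\sqrt n$. The parameters are recalled in Section 2. Allowing a large $\varphi_1$ is what lets the theorem cover non-linear kernels: for spherical harmonics of degree $\ell$ in dimension $d$, it is used with $\varphi_1^2\approx d^{\ell-1}$. Its authors note that the sixth power is probably not tight.

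### 1.3 Summary of main results

**Lower bounds.** No prediction built from the eigenvalues and target coefficients beats $\nu^{1/4}/\sqrt n+\varphi_1/\sqrt n+\delta$ (Theorem 1). The last two terms come from pairs of kernels with the same spectral data and different test errors. The first comes from fluctuations at the peak, which occur for every feature distribution satisfying the assumptions (Theorem 2).

**A matching guarantee.** The relative error of $\mathsf R_n$ is $\widetilde O(N^{-1/2}+\varphi_1/\sqrt n+\delta)$, and $N\ge n/(9\sqrt\nu)$ (Theorem 3). Hence the lower bound is tight in all three parameters simultaneously.

One might expect a worse answer. At a peak, the resolvent has effective rank about $N$. Applied to it, the relaxed Hanson–Wright inequality only gives relative fluctuations $\varphi_1/\sqrt N$, which is vacuous for $N\le\varphi_1^2$. Our main technical contribution is to show that nothing goes wrong at this threshold.

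**Example: the sphere.** For every inner-product kernel, every ridge and every polynomial sample size, the relative error is $\widetilde O(N^{-1/2})$ (Theorem 4).

We do not optimize logarithmic factors, and we do not treat the GCV estimator of [MS24].

### 1.4 Related literature

Cheng and Montanari [CM24] introduced dimension-free equivalents for features with $\varphi_1=O(1)$. Later work covers spectral filters under the same assumptions [Che26], fourth-moment conditions [SD26], and general control of quadratic forms [Lou21]. Recent applications to kernels still use (2) in its original form [RWL26].

The scale $N^{-1/2}$ is familiar for well-concentrated features. It is classical for Gaussian least squares, and the hard edge is understood for independent entries [RV09, CMS13]. Local laws for dependent entries are proved in [FMPW26], assuming that quadratic forms concentrate at the optimal rate. For polynomial features, the results we know describe the global spectrum or regularized regression [XHM+22, DLMY23], or conditioning away from the square case [Ver20]. To our knowledge, none identifies the test error when $N\ll\varphi_1^2$.

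Three ingredients of our proofs come from elsewhere.

- The interpolation path is a variant of the one in [CM24], and is related to the random characteristics of [vSW19].
- The gain for products of resolvents tested against centered observables is the idea behind eigenstate thermalization for Wigner matrices [CES21].
- Randomly rescaled samples are a known source of non-universality [EK09]. Other failures of spectral predictions appear in [TSW22].

## 2 Test error of kernel ridge regression

### 2.1 Setting and definitions

Split the coordinates into a low-degree block $j\le m$, sorted by decreasing eigenvalue, and a high-degree block $j>m$. We mark the blocks by the subscripts $\le$ and $+$, and set
$$\lambda_+=\lambda+\mathrm{Tr}\,\Sigma_+,\qquad \xi_+=\|\Sigma_+\|_{\rm op}.$$
For a fixed $\eta\in(0,1/2)$, the parameter $\nu$ of [MS24] is
$$\nu=1+\frac{\xi_{\lfloor\eta n\rfloor}\,r_{\rm eff}\sqrt{\log r_{\rm eff}}}{\lambda_+},\qquad 
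r_{\rm eff}=\max\Big\{n,\ \max_{k<\min(n,m)}\frac{\sum_{k<j\le m}\xi_j}{\xi_{k+1}}\Big\},$$
where $\xi_{\lfloor\eta n\rfloor}$ is replaced by $0$ if $\lfloor\eta n\rfloor>m$, and $0/0=0$. When $\lambda_+=0$, the quantities $\mathcal R$, $N$ and $\mathsf R_n$ denote limits as $\lambda\downarrow0$.

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For matrices, $\|\cdot\|_1$ is the trace norm.

### 2.2 Assumptions

**Assumption 1.** There are constants $\mathsf C,\alpha\ge1$ such that the following hold for all $q\ge2$.

- **(a1)** $\|\langle v,z_\le\rangle\|_q\le(\mathsf Cq)^{\alpha/2}|v|$ for every vector $v$.
- **(a2)** $\|z_\le^{\mathsf T}Az_\le-\mathrm{Tr}A\|_q\le(\mathsf Cq)^{\alpha}\varphi_1\|A\|_F$ for every $A\succeq0$.
- **(b)** $n\xi_+\le\delta^2\lambda_+$, and $\|X_+X_+^{\mathsf T}-\mathrm{Tr}(\Sigma_+)I\|_{\rm op}\le\delta\lambda_+$ with probability at least $1-p_2$.
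- **(c)** The variable $\tilde\varepsilon=y-\langle\beta_\le,z_\le\rangle$ satisfies $\|\tilde\varepsilon\|_q\le(\mathsf Cq)^{\alpha/2}\|\tilde\varepsilon\|_2$.

These are the assumptions of [MS24] in moment form. In their notation, $\delta=\varphi_{2,n}\sqrt{n/r_\lambda}$ with $r_\lambda=\lambda_+/\xi_+$ and $\varphi_{2,n}\ge1$. Condition (c) combines their conditions on the target and the noise, with the sub-Gaussian norm of the noise measured relative to $\sigma$.

Unless stated otherwise, $c,C>0$ depend only on $\mathsf C,\alpha,\eta$.

### 2.3 Lower bounds

A *spectral prediction* is any function $\mathsf P$ of $(n,\lambda,\sigma,(\xi_j,\beta_j)_j)$. Let $\mathcal P_n(\bar\nu,\bar\varphi,\bar\delta)$ be the set of problems satisfying Assumption 1 with $\nu\le\bar\nu$, $\varphi_1\le\bar\varphi$, $\delta\le\bar\delta$ and $p_2\le n^{-10}$.

**Theorem 1 (Lower bound for spectral predictions).** *Let $\mathsf C$ exceed a universal constant. Suppose that $n\ge C$, $\bar\nu\ge\log n$, $\bar\varphi\ge1$, $\bar\delta\ge0$, and*
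$$\mathcal E_*:=\frac{\bar\nu^{1/4}}{\sqrt n}+\frac{\bar\varphi}{\sqrt n}+\bar\delta\le\log^{-C}n .$$
*For every spectral prediction $\mathsf P$, there is a problem in $\mathcal P_n(\bar\nu,\bar\varphi,\bar\delta)$ for which, with probability at least $1/3$,*
$$|\mathcal R-\mathsf P|\ge c\,(\log n)^{-1/8}\,\mathcal E_*\,\mathsf R_n .$$

The example for the third term has $\varphi_{2,n}=O(1)$. Thus the factor $\sqrt{n/r_\lambda}$ cannot be replaced by $n/r_\lambda$.

The first term cannot be avoided even by a prediction that knows the feature distribution and the training features.

**Theorem 2 (Fluctuations at the peak).** *Let $\Sigma=I_p$, $f_*=0$ and $\varepsilon_i\sim\mathsf N(0,1)$. Consider any features satisfying (a1) and (a2) with $m=p$ and $\varphi_1\le\sqrt n/\log^Cn$. Suppose that $n\ge C$,*
$$\log^Cn\le n-p\le n/2,\qquad 0\le\lambda\le\frac{(n-p)^2}{100\,n}.$$
*Then $N\asymp n-p$. For every function $\mathsf P$ of $X$, we have $|\mathcal R-\mathsf P|\ge cN^{-1/2}\mathsf R_n$ with probability at least $1/2$.*

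### 2.4 A matching master theorem

**Theorem 3 (Optimal rate for the deterministic equivalent).** *Suppose that Assumption 1 holds, that $n\ge C$, and that*
$$\mathcal E:=\frac1{\sqrt N}+\frac{\varphi_1}{\sqrt n}+\delta\le\log^{-C}n .$$
*Then, with probability at least $1-n^{-10}-p_2$,*
$$|\mathcal R-\mathsf R_n|\le\log^C(n)\,\mathcal E\,\mathsf R_n .$$
*Moreover, $N\ge n/(9\sqrt\nu)$ when $\lambda_+>0$.*

The theorem allows $m=\infty$ and needs no lower bound on the regularization. Together with Theorem 1, it shows that $\mathsf R_n$ is a minimax optimal spectral prediction, up to logarithms.

## 3 Example: inner-product kernels on the sphere

**Theorem 4.** *Let $u$ be uniform on $\mathbb S^{d-1}$, let $K$ be any continuous positive semi-definite inner-product kernel, and let $\lambda\ge0$. Assume that the noise is Gaussian and that $\|f_*\|_q\le(\mathsf Cq)^{L/2}\sigma$ for all $q\ge2$. There is $C=C(L,\mathsf C)$ such that, if $C\le n\le d^L$ and $N\ge\log^Cn$, then with probability at least $1-n^{-10}$,*
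$$|\mathcal R/\mathsf R_n-1|\le \log^C(n)/\sqrt N .$$

By comparison, [MS24, Theorem 2] requires a non-polynomial kernel with lower bounds on its coefficients, and its rate is at best $d^{-1/2}$.

Consider least squares over the $p\asymp d^\ell$ dimensional space of polynomials of degree at most $\ell$. For $\log^Cn\le n-p\le p$, Theorem 4 gives
$$\mathcal R=\frac{n}{n-p}\big(\sigma^2+\|\mathsf{Proj}_{>\ell}f_*\|_2^2\big)\Big(1+\widetilde O\big((n-p)^{-1/2}\big)\Big).$$
The conclusion of Theorem 2 also holds for these features, so this rate is optimal.

If a ridge is added to this model, (2) requires $\nu\ll d^{1/16}$, and hence $N\gg n\,d^{-1/32}$. The Hanson–Wright threshold is $N\approx n/d$. Theorem 4 reaches polylogarithmic $N$.

## 4 Outline of the proofs

From now on $q=\lceil\log^2n\rceil$. We write $U\lesssim V$, or $U=\widetilde O(V)$, when $|U|\le\log^C(n)\,V$. An event has *overwhelming probability* if it fails with probability at most $n^Ce^{-q}$.

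### 4.1 Deterministic equivalents for the low-degree features

We treat $\tilde\varepsilon$ as one more feature, with eigenvalue zero. This leads to the following model. The vector $z$ is finite-dimensional, has $\mathbb Ezz^{\mathsf T}=I$, and satisfies (a1). The labels are $y=\langle z,b\rangle$ with $b\neq0$, the features are $x=\Sigma^{1/2}z$ with $\Sigma\succeq0$, and $\lambda>0$.

Put
$$S=\Sigma(\Sigma+\lambda_*)^{-1},\qquad M=\Sigma^{1/2}(X^{\mathsf T}X+\lambda)^{-1}\Sigma^{1/2},\qquad \mathsf m=n\lambda_*/\lambda .$$
With $z'$ an independent copy of $z$, define
$$\epsilon_0=\frac{\|z^{\mathsf T}Sz-\mathrm{Tr}S\|_q+\|z^{\mathsf T}S^2z-\mathrm{Tr}S^2\|_2}{n},\qquad 
\gamma_0=\frac1n\sup_{\mathbb E\psi=0,\ \|\psi\|_2=1}\big\|\mathbb E_{z'}[(z^{\mathsf T}Sz')^2\psi(z')]\big\|_2 .$$

**Proposition 1.** *If $n\ge C$ and $\epsilon_0+\gamma_0+N^{-1/2}\le\log^{-C}n$, then with overwhelming probability:*

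1. *$|\mathcal R/\mathsf R_n-1|+|(1+\mathrm{Tr}M)/\mathsf m-1|\lesssim\epsilon_0+N^{-1/2}$;*
2. *$\mathrm{Tr}M^2\le3\mathsf m^2/N$ and $\|M\|_{\rm op}\lesssim\mathsf m/N$;*
3. *$\lambda^2|(XX^{\mathsf T}+\lambda)^{-1}y|^2\lesssim n\mathsf R_n/\mathsf m^2$.*

Both $\epsilon_0$ and $\gamma_0$ involve only the deterministic matrix $S$. Condition (a2) is used to bound them, and is never applied to a random resolvent.

**Remark 4.1 (The condition on $\gamma_0$ is needed).** Let $z_\le=(\sqrt{1+\zeta}\,\omega,\sqrt{1-\zeta}\,\omega)$, where $\zeta$ is a uniform sign and $\omega$ is uniform on $\{\pm1\}^{p/2}$. With identity covariance, (a1) holds and $\epsilon_0=0$. Take standard Gaussian noise, $f_*=0$, $\lambda\downarrow0$ and $n-p\asymp n^{1/3}$.

The regression splits into two blocks of dimension $p/2$. With probability tending to one, the sample size of each block differs from $p/2$ by at least $n^{0.4}$. Theorem 3, applied to each block, gives $\mathcal R=O(n^{0.6})$, whereas $\mathsf R_n\asymp n^{2/3}$.

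### 4.2 Proof strategy

We reveal the samples one at a time and replace those not yet seen by a multiple of the population loss. This gives a process that starts at $\mathsf R_n$ and ends at $\mathcal R$. Its logarithm is nearly a martingale as long as two quadratic forms of a normalized resolvent $Q$ are nearly constant in $z$.

Errors in these two forms feed back through the integral operator $T$ with kernel $(z^{\mathsf T}Qz')^2$. Bounding $T$ by hypercontractivity alone would lose a power of $n/N$. However, the errors are centered, so only $T\Pi$ matters, where $\Pi$ removes the mean.

The key step is to follow the operator $T\Pi T$ along the same path. Its norm is $\|T\Pi\|_{\rm op}^2$, while its drift is cubic in $\|T\Pi\|_{\rm op}$, up to lower-order terms. Hence it stays small if it starts small.

Appendix A proves Proposition 1. Appendix B deduces Theorems 3 and 4, and Appendix C proves the lower bounds.

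## References

- [Bec92] W. Beckner, Sobolev inequalities, the Poisson semigroup, and analysis on the sphere, *PNAS*, 1992.
- [CES21] G. Cipolloni, L. Erdős, D. Schröder, Eigenstate thermalization hypothesis for Wigner matrices, *Comm. Math. Phys.*, 2021.
- [Che26] C. Cheng, Dimension-free spectral laws and the risk of spectral filters, arXiv:2611.21254.
- [CM24] C. Cheng, A. Montanari, Dimension free ridge regression, *Ann. Statist.*, 2024.
- [CMS13] C. Cacciapuoti, A. Maltsev, B. Schlein, Local Marchenko–Pastur law at the hard edge of sample covariance matrices, *J. Math. Phys.*, 2013.
- [CW01] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.*, 2001.
- [DLMY23] S. Dubova, Y. M. Lu, B. McKenna, H.-T. Yau, Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime, preprint, 2023.
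- [EK09] N. El Karoui, Concentration of measure and spectra of random matrices, *Ann. Appl. Probab.*, 2009.
- [FMPW26] Z. Fan, R. Ma, E. Paquette, Z. Wang, Anisotropic local law for non-separable sample covariance matrices, preprint, 2026.
- [Lou21] C. Louart, Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control, arXiv:2109.02644.
- [MS24] T. Misiakiewicz, B. Saeed, A non-asymptotic theory of Kernel Ridge Regression: deterministic equivalents, test error, and GCV estimator, arXiv:2403.08938.
- [Pin94] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, 1994.
- [RV09] M. Rudelson, R. Vershynin, Smallest singular value of a random rectangular matrix, *Comm. Pure Appl. Math.*, 2009.
- [RWL26] L. Rizzi, A. Wortsman, B. Loureiro, Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy, arXiv:2608.28564.
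- [SD26] T. Stark, N. Dörnemann, Quantitative resolvent calculus for sample covariance matrices, arXiv:2610.33087.
- [Tro11] J. Tropp, Freedman's inequality for matrix martingales, *Electron. Commun. Probab.*, 2011.
- [TSW22] U. Tomasini, A. Sclocchi, M. Wyart, Failure and success of the spectral bias prediction for kernel ridge regression, arXiv:2202.03348.
- [Ver20] R. Vershynin, Concentration inequalities for random tensors, *Bernoulli*, 2020.
- [vSW19] P. von Soosten, S. Warzel, Random characteristics for Wigner matrices, *Electron. Commun. Probab.*, 2019.
- [XHM+22] L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, J. Pennington, Precise learning curves and higher-order scalings for dot-product kernel regression, *NeurIPS*, 2022.

## Appendix A. Proof of Proposition 1

The case $\Sigma=0$ is immediate, so assume $\Sigma\ne0$.

### A.1 Preliminaries

For every matrix $A$, every $r\ge2$ and every $\psi\in L^2$, condition (a1) gives
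$$\|z^{\mathsf T}Az\|_r\le(Cr)^\alpha\|A\|_1,\qquad \|z^{\mathsf T}Az'\|_r\le(Cr)^\alpha\|A\|_F,\qquad \|\mathbb E[\psi(z)zz^{\mathsf T}]\|_{\rm op}\le C\|\psi\|_2.\tag{3}$$
The first bound follows from the singular value decomposition and Hölder's inequality. The second follows by conditioning on $z'$ and applying the first to $A^{\mathsf T}A$. The third is Cauchy–Schwarz.

We use two inequalities for a martingale $Y_t=\sum_{j<t}Y'_j$.

- **[Pin94, Theorem 3.5].** If $Y$ takes values in $L^r$, $r\ge2$, and $\|Y'_j\|_r\le b_j$ for constants $b_j$, then $\mathbb P(\|Y_t\|_r\ge x)\le2\exp\big(-x^2/(2(r-1)\sum_{j<t}b_j^2)\big)$. This covers scalars and Hilbert–Schmidt kernels.
- **[Tro11].** If the $Y_j'$ are symmetric $r\times r$ matrices with $\|Y_j'\|_{\rm op}\le b$, and their conditional second moments sum to a matrix of norm at most $V$, then $\mathbb P(\|Y_t\|_{\rm op}\ge x)\le2r\exp\big(-x^2/(2V+2bx/3)\big)$.

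### A.2 The interpolation path

For $0\le t\le n$ and $\mu\ge0$, define
$$U_t(\mu)=\mu I+\lambda^{-1}\sum_{i\le t}z_iz_i^{\mathsf T},\qquad C_t(\mu)=(I+\Sigma U_t(\mu))^{-1}\Sigma,\qquad e_t(\mu)=(I+\Sigma U_t(\mu))^{-1}b .$$
The matrix $C_t(\mu)$ is positive semi-definite. Adding a matrix $V$ to $U_t$ multiplies both $C_t$ and $e_t$ on the left by $(I+C_tV)^{-1}$. In particular, $\mu C_t(\mu)=\mu C_t(0)(I+\mu C_t(0))^{-1}\prec I$ is increasing in $\mu$.

Write $h=n-t$, and let $\mu_t$ be the unique solution of $\mu(\lambda+\mathrm{Tr}\,C_t(\mu))=h$. The *state* at time $t$ consists of
$$v=\lambda+\mathrm{Tr}\,C_t(\mu_t),\qquad Q=C_t(\mu_t)/v,\qquad a=\lambda/v,\qquad e=e_t(\mu_t).$$
Thus $a+\mathrm{Tr}\,Q=1$ and $hQ\prec I$. Set
$$s=\mathrm{Tr}\,Q^2,\qquad B=Q-hQ^2\succeq0,\qquad D=a+\mathrm{Tr}B=1-hs .$$
We add the subscript $t$ when needed. Since $\mu_0=1/\lambda_*$ and $\mu_n=0$, the endpoints are
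$$\begin{aligned}
&v_0=n\lambda_*, &&Q_0=S/n, &&D_0=N/n, &&|e_0|^2/D_0=\mathsf R_n,\\
&v_n=\lambda(1+\mathrm{Tr}M),\quad &&v_nQ_n=\lambda M,\quad &&D_n=1, &&|e_n|^2/D_n=\mathcal R .
\end{aligned}\tag{4}$$

On the space of values of $z$, equipped with the law of $z$, define
$$\ell(u)=a+u^{\mathsf T}Qu,\qquad g=\ell-1,\qquad k(u)=|Qu|^2,\qquad T(u,u')=(u^{\mathsf T}Qu')^2 .$$
We view $T$ as an operator on $L^2$, and put $\Pi\psi=\psi-\mathbb E\psi$ and $H=T\Pi T$. Then
$$\mathbb Eg=0,\qquad \mathbb Ek=s,\qquad T1=k,\qquad \|H\|_{\rm op}=\|T\Pi\|_{\rm op}^2,\qquad \|T\|_{\rm HS}\le Cs .$$

**The exact update.** Let $z=z_{t+1}$, and evaluate $\ell$ and $k$ at $z$. Put
$$\phi=Qz,\qquad J=I-\phi z^{\mathsf T}/\ell,\qquad Q'=JQ=Q-\phi\phi^{\mathsf T}/\ell,\qquad B'=Q'-hQ'^2\succeq0 .$$
Define $\tau\le h$ by $\mu_{t+1}=(h-\tau)/v_t$, and let $\kappa=v_{t+1}/v_t$. Adding the sample and then changing $\mu$ gives
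$$\kappa Q_{t+1}=(I-\tau Q')^{-1}Q',\qquad e_{t+1}=(I-\tau Q')^{-1}Je,\qquad \kappa=a+\mathrm{Tr}[(I-\tau Q')^{-1}Q'].\tag{5}$$
The equation for $\mu_{t+1}$ reads $(h-\tau)\kappa=h-1$. We have
$$(h-\tau)Q'(I-\tau Q')^{-1}=hQ'-\tau B'(I-\tau Q')^{-1},\qquad a+\mathrm{Tr}\,Q'=1-k/\ell .$$
The equation therefore becomes
$$\tau\,\big\{a+\mathrm{Tr}[B'(I-\tau Q')^{-1}]\big\}=1-\frac{hk}{\ell}=\frac{a+z^{\mathsf T}Bz}{\ell}.\tag{6}$$
In particular $\tau>0$.

The three quantities $|e|^2$, $D$ and $s$ obey the same recursion. Write each as $F=\omega+\mathrm{Tr}\,W$, with
$$(W,\omega,j)=(ee^{\mathsf T},0,0),\qquad (B,a,1),\qquad (Q^2,0,2)$$
respectively. Then
$$\kappa^jF_{t+1}=\omega+\mathrm{Tr}[W'(I-\tau Q')^{-2}],\qquad W'=JWJ^{\mathsf T}+\omega\,\phi\phi^{\mathsf T}/\ell^2 .\tag{7}$$
For $|e|^2$ and $s$, this follows from (5) and $Q'^2=JQ^2J^{\mathsf T}$. For $D$, the identity $JQJ^{\mathsf T}=Q'-a\phi\phi^{\mathsf T}/\ell^2$ gives $W'=B'$. Then (5) and $(h-\tau)\kappa=h-1$ give $\kappa B_{t+1}=B'(I-\tau Q')^{-2}$.

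### A.3 Estimates for one step

Fix an integer $h_0\le N$ and parameters $h_0^{-1/2}\le\epsilon_1\le\epsilon_2\le1/6$ and $\gamma\le1$. They are chosen in Section A.4, and until then no implicit factor depends on them. Let
$$\rho=\rho_t=1/\max(n-t,h_0).$$
We assume that $h_0$ exceeds a sufficiently large power of $\log n$, so that every $\widetilde O(\rho)$ term below is at most $1/2$.

Call a state *regular* if
$$\|Q\|_{\rm op}\le2\rho,\quad s\le\frac2N,\quad \|g\|_2\le\epsilon_1,\quad \|g\|_q\le\epsilon_2,\quad \|\Pi k\|_2\le\epsilon_2\rho,\quad \|T\Pi\|_{\rm op}\le\gamma\rho .\tag{8}$$
A regular state has $s\le\|Q\|_{\rm op}\le2\rho$. In this subsection the state is regular and fixed, and $\mathbb E$ integrates the new sample $z$.

Let $\mathcal G$ be the set of $z$ such that $|g(z)|\le1/2$ and $z^{\mathsf T}Az\le3(Cq)^\alpha\mathrm{Tr}A$ for the six matrices $A=W$ and $A=QWQ$. By (3), (8) and Markov's inequality, $\mathbb P(\mathcal G^c)\le7e^{-q}$.

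For any quantity $Y$, write $\partial Y=(Y_{t+1}-Y_t)\mathbf 1_{\mathcal G}$. Put $w=\mathbf 1_{\mathcal G}/\ell$. Since $1-1/\ell=g-g^2/\ell$,
$$\|w-1\|_2+\|w^2-1\|_2\le C\epsilon_1,\qquad \|1-w-g\|_2\le C\epsilon_2^2 .\tag{9}$$

**Lemma 1.** *Let $\bar\tau=w\,(a+z^{\mathsf T}Bz)/D$ and $\chi=\bar\tau s-wk$. Then $\bar\tau\lesssim1$, $\chi\lesssim s$, $\mathbb E\bar\tau=1+O(\epsilon_1)$ and $\mathbb E\chi=O(\epsilon_1\rho)$. Moreover,*
$$\Delta:=\partial Q=-w\phi\phi^{\mathsf T}+R,\qquad R=\bar\tau Q^2-\chi Q+E,\qquad \|E\|_1\lesssim\rho s,\tag{10}$$
*and $\partial\log v=\chi+\widetilde O(\rho^2)$. For each $F\in\{|e|^2,D,s\}$,*
$$\partial\log F=\widetilde O(\rho),\qquad \mathbb E\,\partial\log F=s+\widetilde O(\epsilon_2\rho).\tag{11}$$

*Proof.* The claims on $\bar\tau$ and $\chi$ follow from the definition of $\mathcal G$, (3) and (9).

**Step 1: The step size.** For each $F$, put
$$\pi_1=(\omega+z^{\mathsf T}Wz)/F,\qquad \pi_2=z^{\mathsf T}WQz/F .$$
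Then $\mathbb E\pi_1=1$, $\|\pi_1\|_4\le C$ and $\|\pi_2\|_2\le C\rho$. On $\mathcal G$ we have $k\lesssim s$, $\pi_1\lesssim1$ and, by Cauchy–Schwarz, $\pi_2\lesssim\rho$. Expanding $W'$ gives
$$\omega+\mathrm{Tr}\,W'=F\,(1-2\pi_2/\ell+k\pi_1/\ell^2).\tag{12}$$
In particular $a+\mathrm{Tr}B'=D(1+\widetilde O(\rho))$ on $\mathcal G$. The brace in (6) is at least $a+\mathrm{Tr}B'$, so $\tau\lesssim1$. The brace is then $D(1+\widetilde O(\rho))$, and $\tau=\bar\tau+\widetilde O(\rho)$.

**Step 2: The matrix $Q$.** On $\mathcal G$,
$$\|Q'-Q\|_1\lesssim s,\qquad \|Q'^2-Q^2\|_1\lesssim\rho s,\qquad \|Q'^3\|_1\le2\rho s .$$
Hence $(I-\tau Q')^{-1}Q'=Q-w\phi\phi^{\mathsf T}+\bar\tau Q^2$, up to $\widetilde O(\rho s)$ in trace norm. Taking traces in (5) gives $\kappa=1+\chi+\widetilde O(\rho s)$. Dividing by $\kappa$ gives (10).

**Step 3: The scalars.** On $\mathcal G$,
$$\|(J-I)W^{1/2}\|_F^2=k\,z^{\mathsf T}Wz/\ell^2\lesssim\rho F,\qquad \mathrm{Tr}\,W(Q-Q')=z^{\mathsf T}QWQz/\ell\lesssim\rho^2F,$$
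and $\omega\,\phi^{\mathsf T}Q'\phi\lesssim\rho^2F$. Therefore $\mathrm{Tr}(W'Q')=\mathrm{Tr}(WQ)+\widetilde O(\rho^{3/2}F)$. Since $\mathrm{Tr}(WQ)=F\,\mathbb E\pi_2$, equations (7) and (12) give
$$\partial\log F=w^2k\pi_1-2w\pi_2+2\bar\tau\,\mathbb E\pi_2-j\chi+\widetilde O(\rho^{3/2}).$$
Each term is $\widetilde O(\rho)$. By (8) and (9), the first has mean
$$s+\mathbb E[(\Pi k)\pi_1]+O(\epsilon_1\rho)=s+O(\epsilon_2\rho).$$
The second and third have total mean $O(\epsilon_1\rho)$, as does the fourth. Finally, $\rho^{1/2}\le\epsilon_1$. ∎

We record some consequences of (10). First,
$$\|\Delta\|_1\lesssim s,\qquad \|R\|_F\lesssim\rho^{3/2},\qquad \|R\|_{\rm op}\lesssim\rho^2 .\tag{13}$$
Second,
$$\mathbb E\Delta=Q\,\mathbb E[(1-w)zz^{\mathsf T}]\,Q+(\mathbb E\bar\tau-1)Q^2-(\mathbb E\chi)Q+\mathbb EE .\tag{14}$$
By (3) and (9), this implies
$$\|\mathbb E\Delta\|_1\lesssim\epsilon_1\rho,\qquad \|\mathbb E\Delta\|_F\lesssim\epsilon_1\rho^{3/2},\qquad \|\mathbb E\Delta\|_{\rm op}\lesssim\epsilon_1\rho^2+\rho s .\tag{15}$$

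**Lemma 2.** *For a regular state:*

- *(a) $\|\partial g\|_q\lesssim\rho$, $\ \|\mathbb E\partial g\|_q\lesssim\epsilon_1\rho$, and $\|\mathbb E\partial g\|_2\lesssim(\gamma\epsilon_1+\epsilon_2^2)\rho$.*
- *(b) $\|\partial k\|_2\lesssim\rho^2$ and $\|\mathbb E\partial(\Pi k)-s\,\Pi k\|_2\lesssim(\epsilon_1+\gamma\epsilon_2)\rho^2$.*
- *(c) $\|\partial H\|_{\rm HS}\lesssim\rho^3$ and $\|\mathbb E\partial H\|_{\rm op}\lesssim(\gamma^3+\epsilon_2)\rho^3$.*

*Proof.* **(a)** We have $\partial g(u)=u^{\mathsf T}\Delta u-\mathrm{Tr}\Delta$. The first two bounds follow from (3), (13) and (15). By (14),
$$\mathbb E\partial g=\Pi T(1-w)+(\mathbb E\bar\tau-1)\Pi k-(\mathbb E\chi)g+\widetilde O(\rho^2)\quad\text{in }L^2 .$$
Since $g$ is centered, $\|Tg\|_2\le\gamma\rho\epsilon_1$. By (9), $\|T(1-w-g)\|_2\le C\rho\epsilon_2^2$. The remaining terms are $\widetilde O(\epsilon_2^2\rho)$.

**(b)** We have $\partial k(u)=2u^{\mathsf T}Q\Delta u+u^{\mathsf T}\Delta^2u$, which is $\widetilde O(\rho^2)$ in $L^2$. The first summand has mean $\widetilde O(\epsilon_1\rho^2)$ by (15).

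By (13), $\Delta^2=w^2k\,\phi\phi^{\mathsf T}$ up to $\widetilde O(\rho^3)$ in trace norm. Since $\|T(\cdot,z)\|_2\le Ck(z)$, the bound (9) shows that the second summand has mean $Tk+\widetilde O(\epsilon_1\rho^2)$. Finally, $Tk=sk+T\Pi k$ and $\|T\Pi k\|_2\le\gamma\epsilon_2\rho^2$.

**(c)** Define the multilinear map
$$\mathsf H(A_1,A_2,A_3,A_4)(u,u')=\mathrm{Cov}_{z'}\big(u^{\mathsf T}A_1z'\cdot u^{\mathsf T}A_2z',\ \ u'^{\mathsf T}A_3z'\cdot u'^{\mathsf T}A_4z'\big).$$
Then $H=\mathsf H(Q,Q,Q,Q)$. By Hölder's inequality and (3),
$$\|\mathsf H(A_1,A_2,A_3,A_4)\|_{\rm HS}\le C\prod_i\|A_i\|_F .\tag{16}$$
We substitute $Q+\Delta$ and expand, using $\|Q\|_F\lesssim\rho^{1/2}$, $\|w\phi\phi^{\mathsf T}\|_F\lesssim\rho$ and $\|R\|_F\lesssim\rho^{3/2}$.

*Linear terms.* By (15) and (16), their mean is $\widetilde O(\epsilon_1\rho^3)$. Those containing $R$ have norm $\widetilde O(\rho^3)$. For those containing $\phi\phi^{\mathsf T}$, we improve on (16) by writing
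$$\mathsf H(\phi\phi^{\mathsf T},Q,Q,Q)(u,u')=\langle u,\phi\rangle\,\phi^{\mathsf T}A_{u'}Qu,\qquad A_{u'}=\mathbb E_{z'}\big[(T(u',z')-k(u'))\,z'z'^{\mathsf T}\big].$$
By (3), $\|A_{u'}\|_{\rm op}\le Ck(u')$. Applying (a1) in $u$ bounds the Hilbert–Schmidt norm by $C|\phi|^2\|Q\|_{\rm op}\|k\|_2$, which is $\widetilde O(\rho^3)$ on $\mathcal G$. The other three positions are symmetric.

*Negligible terms.* By (16), the terms of degree at least three in $\Delta$ are $\widetilde O(\rho^{7/2})$, and so are the quadratic terms containing $R$. There are also four mixed quadratic terms, each equal to $w^2$ times
$$\mathsf H(\phi\phi^{\mathsf T},Q,\phi\phi^{\mathsf T},Q)(u,u')=\langle u,\phi\rangle\langle u',\phi\rangle\,u^{\mathsf T}QA'Qu',\qquad A'=\mathrm{Cov}_{z'}(\langle\phi,z'\rangle z').$$
Here $\|A'\|_{\rm op}\le C|\phi|^2$. The norm is thus at most $C|\phi|^4\|Q\|_{\rm op}\|Q\|_F$, which is $\widetilde O(\rho^{7/2})$ on $\mathcal G$.

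*The remaining terms* are
$$w^2\,\big[T(u,z)H(z,u')+H(u,z)T(z,u')\big].$$
By (16), the bracket has norm at most $Ck(z)^2s$ for every $z$. These terms are therefore $\widetilde O(\rho^3)$, and by (9) their mean is $TH+HT+O(\epsilon_1\rho^3)$. Using $T=T\Pi+k\otimes1$ and $H1=T\Pi k$, we get
$$\|TH\|_{\rm op}\le\|T\Pi\|_{\rm op}^3+\|k\|_2\|T\Pi k\|_2\le C(\gamma^3+\epsilon_2)\rho^3 .$$
Since $HT$ is the adjoint of $TH$, this proves (c). ∎

### A.4 Summing the steps

For $r\ge2$,
$$\sum_{j<n}\rho_j\le2+\log n,\qquad \sum_{j<t}\rho_j^r\le2\rho_t^{r-1}.\tag{17}$$

Let $\mathcal A_t$ be the event that the states at times $0,\dots,t$ are regular and that $z_{j+1}\in\mathcal G_j$ for all $j<t$. Multiply each truncated increment at time $j$ by $\mathbf 1_{\mathcal A_j}$, and subtract its conditional mean. Lemmas 1 and 2 give deterministic bounds on the resulting martingale differences.

By [Pin94] and a union bound, the following hold for all $t$ with overwhelming probability:

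- the martingales for $\log F$, $\log v$ and $g$ (in $L^q$) are $\widetilde O(\rho_t^{1/2})$;
- the martingale for $\Pi k$ is $\widetilde O(\rho_t^{3/2})$;
- the martingale for $H$ is $\widetilde O(\rho_t^{5/2})$;
- $\mathcal A_t$ implies $z_{t+1}\in\mathcal G_t$.

We work on this event, assume $\mathcal A_{t-1}$, and bound the state at time $t$. Put $\epsilon=\epsilon_0+h_0^{-1/2}$, and suppose that $\epsilon\le\epsilon_1$. By (4),
$$\|g_0\|_q\le\epsilon_0,\qquad \|\Pi k_0\|_2\le\epsilon_0\rho_0,\qquad \|T_0\Pi\|_{\rm op}=\gamma_0\rho_0 .$$

**Step 1: Direct sums.** Lemmas 1 and 2 and (17) give
$$\Big|\log\frac{F_t}{F_0}-\sum_{j<t}s_j\Big|+\Big|\log\frac{v_t}{v_0}\Big|\lesssim\epsilon_2\qquad\text{for }F\in\{|e|^2,D,s\},\tag{18}$$
$$\|g_t\|_2\lesssim\epsilon+\gamma\epsilon_1+\epsilon_2^2,\qquad \|g_t\|_q\lesssim\epsilon_1,\qquad \|T_t\Pi\|_{\rm op}^2\lesssim(\gamma_0^2+\gamma^3+\epsilon_2)\rho_t^2 .\tag{19}$$

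**Step 2: The function $k$.** Let $\mathsf x_i=\|\Pi k_i\|_2$. For $i\le t$, Lemma 2(b) gives
$$\mathsf x_i\le\mathsf A\rho_i+\sum_{j<i}s_j\mathsf x_j,\qquad \mathsf A=\widetilde O(\epsilon_1+\gamma\epsilon_2).$$
Since $s_i\le\min\{1/(n-i),2/h_0\}$, telescoping gives $\prod_{j<i<t}(1+s_i)\le8\rho_t/\rho_j$. The discrete Gronwall inequality yields
$$\|\Pi k_t\|_2\le\mathsf A\rho_t\Big(1+8\sum_{j<t}s_j\Big)\lesssim(\epsilon_1+\gamma\epsilon_2)\rho_t .\tag{20}$$

**Step 3: The operator norm.** For $t\le t_0:=n-h_0$, we have $\|Q_t\|_{\rm op}\le1/h=\rho_t$ deterministically. During the last $h_0$ steps, $\rho=1/h_0$.

We first reduce the dimension. By (5), each of these steps satisfies $Q_{j+1}\preceq(1+\widetilde O(\rho))Q_j$. Hence $Q_t\preceq\exp(\Lambda_1)Q_{t_0}$ for a deterministic $\Lambda_1\lesssim1$. Let $P$ project onto the eigenvectors of $Q_{t_0}$ with eigenvalue at least $n^{-2}\exp(-\Lambda_1)$. Then
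$$\log\mathrm{rank}\,P\lesssim1,\qquad \|Q_t\|_{\rm op}\le\|PQ_tP\|_{\rm op}+n^{-2}.$$

By (10), (13) and $s\le2/N$,
$$\|\Delta\|_{\rm op}\lesssim1/N,\qquad \|\mathbb E\Delta^2\|_{\rm op}\lesssim\rho^2/N+\rho^4 .$$
Conditionally on the first $t_0$ samples, apply [Tro11] to the stopped and centered increments $P\Delta P$. Bound their drift by (15). On a further event of overwhelming probability,
$$\|Q_t\|_{\rm op}\le\rho_t\Big(1+\widetilde O\big(\sqrt{h_0/N}+\epsilon_1\big)\Big).\tag{21}$$

**Step 4: Choosing the parameters.** Let $\Lambda\ge8$ be a power of $\log n$ that dominates all implicit factors so far. Set
$$h_0=\lceil N/\Lambda^4\rceil,\qquad \gamma=\Lambda^{-2},\qquad \epsilon_1=\Lambda^2\epsilon,\qquad \epsilon_2=\Lambda^4\epsilon .$$
If the exponent $C$ in Proposition 1 is large enough, then $\epsilon,\gamma_0\le\Lambda^{-10}$. The standing conditions on the parameters then hold, and the initial state is regular.

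Equations (19)–(21) give
$$\|g_t\|_2\le3\Lambda\epsilon,\quad \|g_t\|_q\le\Lambda^3\epsilon,\quad \|\Pi k_t\|_2\le2\Lambda^3\epsilon\rho_t,\quad \|T_t\Pi\|_{\rm op}^2\le3\Lambda^{-5}\rho_t^2,\quad \|Q_t\|_{\rm op}\le2\rho_t .$$
Applying (18) to $s$ and $D$ gives $s_t\le s_t/D_t\le2s_0/D_0\le2/N$. Thus the state at time $t$ is regular. By induction, $\mathcal A_n$ holds.

**Step 5: Concluding.** We now absorb powers of $\Lambda$ into $\lesssim$. Claim 1 follows from (4) and (18), because the sum $\sum_js_j$ cancels in the ratio $|e|^2/D$. Claim 2 follows from (4) and regularity at time $n$.

For claim 3, the Schur complement formula gives
$$\big((XX^{\mathsf T}+\lambda)^{-1}y\big)_n=\frac{\langle z_n,e_{n-1}(0)\rangle}{\lambda+z_n^{\mathsf T}C_{n-1}(0)z_n}.$$
The denominator is at least $v_{n-1}\ell_{n-1}(z_n)\ge n\lambda_*/4$. Also, $e_{n-1}(0)=(I-Q_{n-1})^{-1}e_{n-1}$ has squared norm $O(\mathsf R_n)$ and is independent of $z_n$. By (a1), the numerator is $\widetilde O(\mathsf R_n^{1/2})$ with overwhelming probability. By exchangeability, the same bound holds for all $n$ coordinates. ∎

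## Appendix B. Proofs for the test error

### B.1 Proof of Theorem 3

Assume first that $m<\infty$ and $\lambda_+>0$. The *truncated model* uses the features $x_\le$, the ridge $\lambda_+$ and the original labels. Bars denote its quantities.

**Step 1: The truncated model.** If $\tilde\varepsilon\neq0$, append $\tilde\varepsilon/\|\tilde\varepsilon\|_2$ to $z_\le$, with eigenvalue zero. It is uncorrelated with $z_\le$. By (c), the extended vector is isotropic and satisfies (a1) with a larger constant.

Since $\|S\|_{\rm op}\le1$ and $\|S\|_F\le\sqrt n$, condition (a2) gives $\epsilon_0\lesssim\varphi_1/\sqrt n$.

For centered $\psi$, let $A_\psi=\mathbb E[\psi\,z_\le z_\le^{\mathsf T}]$. By (a2) and duality, $\|A_\psi\|_F\le C\varphi_1\|\psi\|_2$. Then (3) gives
$$\|z_\le^{\mathsf T}SA_\psi Sz_\le\|_2\le C\|SA_\psi S\|_1\le C\sqrt n\,\varphi_1\|\psi\|_2 .$$
Hence $\gamma_0\le C\varphi_1/\sqrt n$.

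**Step 2: Comparing the two formulas.** Substituting $\bar\lambda_*$ and $\bar\lambda_*-\xi_+$ into the fixed point equation for $\lambda_*$ shows that
$$\bar\lambda_*-\xi_+\le\lambda_*\le\bar\lambda_* .$$
Moreover, $\xi_+\le\delta^2\lambda_+/n\le\delta^2\bar\lambda_*$. Both sums in (1) have nonnegative terms. Comparing them term by term gives
$$N=(1+O(\delta^2))\bar N,\qquad \mathsf R_n=(1+O(\delta^2))\bar{\mathsf R}_n .$$
In particular, Proposition 1 applies to the truncated model.

**Step 3: Comparing the two estimators.** Let
$$G=(XX^{\mathsf T}+\lambda)^{-1},\qquad \bar G=(X_\le X_\le^{\mathsf T}+\lambda_+)^{-1},\qquad \Delta_+=X_+X_+^{\mathsf T}-\mathrm{Tr}(\Sigma_+)I .$$
Then $G-\bar G=-\bar G\Delta_+G$. On the event in (b), it follows that $|Gy|\le2|\bar Gy|$.

Since $\|\Sigma_\le^{1/2}X_\le^{\mathsf T}\bar G\|_{\rm op}^2\le\|\bar M\|_{\rm op}$, claims 2 and 3 of Proposition 1 give
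$$|\Sigma_\le^{1/2}X_\le^{\mathsf T}(G-\bar G)y|^2\le4\delta^2\|\bar M\|_{\rm op}\lambda_+^2|\bar Gy|^2\lesssim\delta^2\frac{n}{\bar{\mathsf m}\bar N}\bar{\mathsf R}_n\le\delta^2\bar{\mathsf R}_n .$$
The last inequality uses $n/\bar{\mathsf m}=\lambda_+/\bar\lambda_*\le\bar N$. Since $\bar{\mathsf m}\ge1$, we also have
$$|\hat\beta_+|^2\le2\xi_+\lambda_+|Gy|^2\lesssim\frac{n\xi_+}{\lambda_+}\bar{\mathsf R}_n\le\delta^2\bar{\mathsf R}_n .$$
By the triangle inequality, $|\mathcal R^{1/2}-\bar{\mathcal R}^{1/2}|\lesssim\delta\,\bar{\mathsf R}_n^{1/2}$. Altogether,
$$|\mathcal R/\mathsf R_n-1|\lesssim N^{-1/2}+\epsilon_0+\delta .\tag{22}$$
Steps 2 and 3 use (a2) only through the hypothesis of Proposition 1.

**Step 4: The bound on $N$.** Let $k=\lfloor\eta n\rfloor$. If $\lambda_+/\bar\lambda_*\ge n/4$, then $\bar N\ge n/4$. Otherwise, the fixed point equation gives $\sum_{k<j\le m}\xi_j/(\xi_j+\bar\lambda_*)\ge n/4$, so that
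$$\bar N\ge\frac{\lambda_+}{\bar\lambda_*}+\frac n4\cdot\frac{\bar\lambda_*}{\xi_k+\bar\lambda_*}.$$
If $\bar\lambda_*\ge\xi_k$, this is at least $n/8$. If not, the AM–GM inequality bounds it below by $\sqrt{n\lambda_+/(2\xi_k)}\ge n/\sqrt{2\nu}$. By Step 2, $N\ge n/(9\sqrt\nu)$.

**Step 5: Limits.** No bound above depends on $m$ or on a lower bound for $\lambda_+$. If $m=\infty$, set all eigenvalues beyond the first $m'$ to zero and let $m'\to\infty$; condition (c) is preserved thanks to (a1). If $\lambda_+=0$, let $\lambda\downarrow0$. In both cases $\mathcal R$ converges almost surely, $N$ and $\mathsf R_n$ converge, and Fatou's lemma transfers the bound. ∎

### B.2 Proof of Theorem 4

Let $V_j$ be the space of spherical harmonics of degree $j$. Take as low-degree block all harmonics of degree at most $L'=\lceil15L\rceil$. Spherical hypercontractivity [Bec92] states that $\|f\|_r\le(r-1)^{L'/2}\|f\|_2$ for $r\ge2$ and polynomials $f$ of degree at most $L'$. This gives (a1). Together with the assumption on $f_*$, it gives (c).

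By the addition theorem, $z^{\mathsf T}Sz$ and $z^{\mathsf T}S^2z$ are constant. Hence $\epsilon_0=0$.

The kernel of $T_0$ depends only on the inner product of the covariates. It therefore acts as a scalar on each $V_j$, and $\dim V_j\ge d$ for $j\ge1$. Thus
$$d\,\|T_0\Pi\|_{\rm op}^2\le\|T_0\|_{\rm HS}^2\le C/n^2,$$
which gives $\gamma_0\le Cd^{-1/2}\le Cn^{-1/(2L)}$.

For the high-degree block, $\Delta_+$ has zero diagonal and $\xi_+\le\lambda_+/\dim V_{L'+1}\le\lambda_+n^{-15}$. Hence
$$\mathbb E\|\Delta_+\|_F^2\le n^2\,\mathrm{Tr}\,\Sigma_+^2\le n^{-13}\lambda_+^2 .$$
By Markov's inequality, (b) holds with $\delta=n^{-1/2}$ and $p_2=n^{-12}$. The theorem follows from (22), and from Step 5 when $\lambda_+=0$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Theorem 2

Put $N_0=n-p$, and first assume $\lambda>0$. The fixed point equation reads $\lambda/\lambda_*=N_0+p\lambda_*/(1+\lambda_*)$. It implies $p\lambda_*\le n\lambda/N_0\le N_0/100$, and therefore
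$$N_0\le\lambda/\lambda_*\le1.01N_0,\qquad N_0\le N\le1.02N_0,\qquad \mathsf R_n\le n/N_0 .$$

Draw $N_0$ additional samples, and let $M'$ be the resolvent for all $n+N_0$ samples. For that sample size, $\lambda/\lambda_*\ge2N_0$. Proposition 1 applies at both sample sizes and gives, with overwhelming probability,
$$1+\mathrm{Tr}M\ge\frac{(1-o(1))\,n}{1.01N_0},\qquad 1+\mathrm{Tr}M'\le\frac{(1+o(1))\,3n}{4N_0},\qquad \lambda\,\mathrm{Tr}M^2\le\frac{0.03\,n}{N_0}.$$
Let $P$ project onto the range of $M-M'$, which has rank at most $N_0$. Then
$$\sqrt{N_0}\,\|M-\lambda M^2\|_F\ge\mathrm{Tr}\,P(M-\lambda M^2)\ge\mathrm{Tr}M-\mathrm{Tr}M'-\lambda\,\mathrm{Tr}M^2\ge\frac{n}{5N_0}.$$
The resulting lower bound also holds for $\lambda=0$. Indeed, claim 2 at a tiny positive ridge shows that $X$ has full column rank, and $\|M-\lambda M^2\|_F$ then decreases in $\lambda$.

Given $X$, the test error $\mathcal R=1+\varepsilon^{\mathsf T}XM^2X^{\mathsf T}\varepsilon$ is a quadratic polynomial in Gaussian variables. Its conditional variance is
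$$2\|M-\lambda M^2\|_F^2\ge\frac{2\,\mathsf R_n^2}{25N}.$$
The Carbery–Wright inequality [CW01] states that $\mathbb P(|Y|\le t\|Y\|_2)\le C\sqrt t$ for every nonzero such polynomial $Y$. Apply it to $Y=\mathcal R-\mathsf P$, with $t$ a small constant. ∎

This proof uses (a2) only to invoke Proposition 1. By Section B.2, it also applies to the spherical harmonics of bounded degree.

### C.2 Proof of Theorem 1

It suffices to treat the largest of the three terms of $\mathcal E_*$.

**Step 1: The term $\bar\nu^{1/4}/\sqrt n$.** Apply Theorem 2 to Gaussian features, with
$$n-p=\big\lceil20\,n(\log n)^{1/4}/\sqrt{\bar\nu}\,\big\rceil,\qquad \lambda=\frac{(n-p)^2}{100\,n}.$$
The assumptions on $\bar\nu$ give $\log^Cn\le n-p\le n/2$. This problem has $\varphi_1=1$, $\delta=0$ and $\nu=1+n\sqrt{\log n}/\lambda\le\bar\nu$. Finally, $N^{-1/2}\asymp(\log n)^{-1/8}\bar\nu^{1/4}/\sqrt n$.

**Step 2: Two pairs of kernels with the same spectral data.** Let $\mathsf L$ be a large constant and $0<\theta\le1/\mathsf L$. Put $p=\lfloor\eta n/2\rfloor$ and $r=\lceil\mathsf L^2n/\theta^2\rceil$.

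The covariate consists of a uniform sign $\zeta$ and independent standard Gaussians $\mathsf g_0\in\mathbb R$, $\mathsf g\in\mathbb R^p$ and $\mathsf g'\in\mathbb R^r$. There is no noise, and $f_*=\sqrt{1+\zeta}\,\mathsf g_0$. For $\vartheta\in\{0,\theta\}$, consider
$$\mathrm A_\vartheta:\ \ x=\sqrt{1+\vartheta\zeta}\;\mathsf g,\quad \lambda=\mathsf Ln;\qquad\qquad 
\mathrm B_\vartheta:\ \ x=\Big(\mathsf g,\ \sqrt{(1+\vartheta\zeta)\mathsf Ln/r}\;\mathsf g'\Big),\quad \lambda=0 .$$
In each family the covariance does not depend on $\vartheta$, and $f_*$ is a unit eigenfunction with eigenvalue zero. A spectral prediction therefore takes the same value at $\vartheta=0$ and $\vartheta=\theta$.

Take $m=p$, so that $\nu=1$ and $\mathsf R_n=n/N\le9$. Conditions (a1) and (c) hold with universal constants.

In $\mathrm A_\vartheta$, we have $\delta=0$ and
$$z_\le^{\mathsf T}Az_\le-\mathrm{Tr}A=\vartheta\zeta\,\mathrm{Tr}A+(1+\vartheta\zeta)(\mathsf g^{\mathsf T}A\mathsf g-\mathrm{Tr}A).$$
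Hence (a2) holds with $\varphi_1=\max(1,\theta\sqrt n)$.

In $\mathrm B_\vartheta$, we have $\varphi_1=1$. Let $\mathsf G$ and $\mathsf G'$ have rows $\mathsf g_i$ and $\mathsf g_i'$, and put $\Gamma=\mathsf G'\mathsf G'^{\mathsf T}/r$ and $\mathsf D=\mathrm{diag}(1+\vartheta\zeta_i)$. Then $X_+X_+^{\mathsf T}=\mathsf Ln\,\mathsf D^{1/2}\Gamma\mathsf D^{1/2}$. The standard singular value bounds for Gaussian matrices give
$$\|\Gamma-I\|_{\rm op}\le C\sqrt{n/r}\le C\theta/\mathsf L$$
with probability at least $1-e^{-cn}$. Thus (b) holds with $\delta=2\theta$, which is $O(\sqrt{n/r_\lambda})$.

**Step 3: The test errors differ.** Use the same covariates for all four models. The constants in this step do not depend on $\mathsf L$ or $\theta$. With probability tending to one,
$$\|\mathsf G\|_{\rm op}\le3\sqrt n,\qquad |y|\asymp\sqrt n,\qquad |\mathsf G^{\mathsf T}y|\asymp n .$$
Hence $\hat\beta^0=(\mathsf G^{\mathsf T}\mathsf G+\mathsf Ln)^{-1}\mathsf G^{\mathsf T}y$ has norm $\asymp1/\mathsf L$.

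In every model,
$$\hat\beta_\le=(\mathsf G^{\mathsf T}\Omega_1\mathsf G+\mathsf Ln)^{-1}\mathsf G^{\mathsf T}\Omega_2y,\qquad \|\Omega_1-I\|_{\rm op}\le C\theta .$$
Here $(\Omega_1,\Omega_2)=(\mathsf D,\mathsf D^{1/2})$ in $\mathrm A_\vartheta$, and $\Omega_1=\Omega_2=(\mathsf D^{1/2}\Gamma\mathsf D^{1/2})^{-1}$ in $\mathrm B_\vartheta$.

The labels vanish wherever $\zeta_i=-1$. Therefore $\Omega_2y=\varsigma_\vartheta y+O(\theta|y|/\mathsf L)$, with $\varsigma_\vartheta=\sqrt{1+\vartheta}$ in the first family and $\varsigma_\vartheta=1/(1+\vartheta)$ in the second. The resolvent identity gives
$$\hat\beta_\le=\varsigma_\vartheta\hat\beta^0+O(\theta/\mathsf L^2).$$
In the second family we also have
$$|\hat\beta_+|^2\le\xi_+\|X_+\|_{\rm op}^2\,|(XX^{\mathsf T})^{-1}y|^2\le Cn/r\le C\theta/\mathsf L^3 .$$
In both families, it follows that
$$\mathcal R_\vartheta=1+\varsigma_\vartheta^2|\hat\beta^0|^2+O(\theta/\mathsf L^3),\qquad |\varsigma_\theta^2-\varsigma_0^2|\ge\theta .$$
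For $\mathsf L$ large, $|\mathcal R_\theta-\mathcal R_0|\ge c\theta/\mathsf L^2$ with probability tending to one.

A common prediction must therefore miss one of the two test errors by $c\theta/(2\mathsf L^2)$, with probability at least $1/3$. For the second term of $\mathcal E_*$, use family $\mathrm A$ with $\theta=\bar\varphi/\sqrt n$. For the third, use family $\mathrm B$ with $\theta=\bar\delta/2$. ∎
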